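# Near-Optimal Representations for Reinforcement Learning from the Dynamics of a Single Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellemare et al. (2019) call a representation optimal if it minimizes the largest linear approximation error over the value functions of all policies, and suggest that finding one is intractable. We determine how well this problem can be approximated. If some $d$ features achieve error $\varepsilon$, a polynomial-time algorithm finds $\tilde O(d/\varepsilon^2)$ features with error $O(H^{5/3}\varepsilon^{2/3})$, where $H$ is the effective horizon. Neither bound depends on the number of states or actions, and among such guarantees the exponent $2/3$ is optimal unless P = NP. All features but one are computed from the Markov chain of a single, arbitrary policy, with no knowledge of rewards or actions. The remaining feature is that policy's value function. We also show that proto-value functions admit no guarantee of this kind, and give a logarithmic variant of their auxiliary-task objective for which every local maximum does.

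## 1 Introduction

An agent that improves its policy must represent many value functions with the same features. In practice these features are shaped by auxiliary predictions (Sutton et al., 2011; Jaderberg et al., 2017) or taken from the spectrum of a random walk (Mahadevan and Maggioni, 2007). It is natural to ask how far such features are from the best ones possible.

Bellemare et al. (2019) made this question precise. Their *representation learning problem* (RLP) asks for the $d$ features that minimize the worst approximation error over all stationary policies. They showed that the worst case is attained on a set of up to exponentially many *adversarial value functions*, and that finding the one in a given direction is NP-hard. They therefore replaced the maximum by an average over sampled tasks, without a bound on what this replacement loses. In their experiments the resulting features performed about as well as proto-value functions, which use one policy and no reward. This leaves two questions. Can any efficient method compete with the optimal representation? And why should the dynamics of one policy say anything about the values of all the others?

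We answer both. We give a polynomial-time algorithm whose error is at most the optimal error to the power $2/3$, up to a factor polynomial in the horizon, using a number of features that does not grow with the size of the environment. The algorithm sees only the Markov chain of one policy. Once that policy's value function is added, the same output is competitive for every reward function and every set of actions consistent with the chain. We then show that the exponent $2/3$ cannot be improved unless P = NP, even by an algorithm that knows the whole environment.

The argument is geometric. We show that the value polytope has long chords in many directions that can be read off the successor representation of any one policy. A good representation therefore forces certain groups of columns of that matrix to be nearly low-dimensional. We do not identify these groups. Instead we find one small subspace that serves every group with this property. This is how the algorithm avoids computing adversarial value functions.

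The same geometry yields an auxiliary-task objective. Proto-value functions maximize a sum of explained second moments, and we show that they can have constant error with a number of features linear in the number of states. If the sum is replaced by a weighted sum of logarithms, every local maximum competes with the optimal representation, with exponent $1/2$.

## 2 Setting

Let $\langle \mathcal X,\mathcal A,r,P,\gamma\rangle$ be a finite Markov decision process (MDP) with $n$ states and horizon $H=1/(1-\gamma)$. We scale rewards so that $r(x,a)\in[0,1-\gamma]$, which puts all values in $[0,1]$. Policies are stationary and may be stochastic. For $W\in\mathbb R^n$ write
$$Q_W(x,a)=r(x,a)+\gamma\sum_{x'}P(x'\mid x,a)W(x'),\qquad T^\pi W(x)=\sum_a\pi(a\mid x)Q_W(x,a).$$
The value function $V^\pi$ is the fixed point of $T^\pi$, and $Q^\pi=Q_{V^\pi}$.

Fix a distribution $\nu$ with full support on $\mathcal X$. Inner products, norms, distances and projections $\Pi_F$ of functions on $\mathcal X$ are taken in $L^2(\nu)$ unless marked otherwise. We identify a representation with the subspace $F\subseteq\mathbb R^n$ spanned by its features. Its error, and the optimal error with $d\ge1$ features, are
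$$\mathcal E(F)=\max_\pi \operatorname{dist}(V^\pi,F),\qquad \mathcal E_d^*=\min_{\dim F\le d}\mathcal E(F).$$
For uniform $\nu$, the objective of the RLP is $n\,\mathcal E(F)^2$. For matrices, $\circ$ is the entrywise product and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 2.1 The Successor Representation

Fix any policy $\mu$, with transition matrix $P^\mu$. Its normalized successor representation (Dayan, 1993) is the stochastic matrix
$$K=(1-\gamma)(I-\gamma P^\mu)^{-1}.$$
Define
$$\rho(y)=\sum_x\nu(x)K(x,y)>0,\qquad \psi_y=K(\cdot,y)/\rho(y).$$
Up to scale, $\psi_y$ is the value under $\mu$ of a reward placed at $y$. We have $Kv=\mathbb E_{y\sim\rho}[v(y)\psi_y]$. If $x\sim\nu$ and $y\sim K(x,\cdot)$, then $\langle f,\psi_y\rangle=\mathbb E[f(x)\mid y]$. Jensen's inequality, followed by a sum over an orthonormal basis of $F$, gives
$$\mathbb E_{y\sim\rho}\langle f,\psi_y\rangle^2\le\|f\|^2,\qquad \mathbb E_{y\sim\rho}\|\Pi_F\psi_y\|^2\le\dim F.\tag{1}$$

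Features chosen without the reward cannot be expected to represent $V^\mu$, so we add it and write $F^+=F+\operatorname{span}(V^\mu)$.

## 3 Representation Learning from a Single Policy

Our main result is an approximation algorithm for the RLP. All proofs are in the appendix.

**Theorem 1.** *Given rational $P^\mu,\gamma,\nu$ and an integer $m\ge4$, Algorithm 1 computes in polynomial time a subspace $F$ of dimension at most $m\log_2m$ with the following property. For every MDP with discount $\gamma$ that has a policy $\mu$ with transition matrix $P^\mu$, and for every $d\ge 1$,*
$$\mathcal E(F^+)\le 100\,H^{5/3}(\mathcal E_d^*)^{2/3}+5H\,(d/m)^{1/3}.$$

In particular, if $\mathcal E_d^*\le\varepsilon\le1$, then $m=\lceil4d/\varepsilon^2\rceil$ gives error at most $105H^{5/3}\varepsilon^{2/3}$. There is no assumption of mixing, reversibility or coverage, and $\mu$ may be deterministic.

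### 3.1 The Structure of the Value Polytope

The value functions of an MDP form a possibly nonconvex polytope (Dadashi et al., 2019). Let
$$g^\pi(x)=\max_aQ^\pi(x,a)-\min_aQ^\pi(x,a)$$
be the action gap of $\pi$. Our first lemma says that any bounded signal on the states where $\pi$ has a large gap, propagated by the unrelated policy $\mu$, gives a chord of this polytope.

**Lemma 1.** *Let $\pi$ be a policy, $t>0$ and $S=\{x:g^\pi(x)\ge t\}$. If $|v|\le\mathbf 1_S$ componentwise, then $\frac{t}{4H}Kv$ is the difference of the value functions of two stationary policies.*

A good representation approximates all chords. This motivates the following definition, which refers only to $K$ and $\nu$. A set $S\subseteq\mathcal X$ is **$(d,\sigma)$-compressible** if there is a subspace $F_*$ of dimension at most $d$ such that
$$\operatorname{dist}(Kv,F_*)\le\sigma\quad\text{whenever } |v|\le\mathbf 1_S.$$

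**Theorem 2.** *For every policy $\pi$ and every $d$,*
$$V^\pi=V^\mu+H\sum_{j\ge1}2^{-j}Kv_j,$$
*where $v_j\in\{-1,0,1\}^n$ has $(d,\,2^{j+3}H\mathcal E_d^*)$-compressible support.*

It now suffices to approximate $Kv$ for every $v\in\{-1,0,1\}^n$ with compressible support. The difficulty is that there may be exponentially many compressible sets, each with its own subspace $F_*$.

### 3.2 A Convex Relaxation

Let $D=\operatorname{diag}(\rho)$, $\tilde K=\operatorname{diag}(\nu)^{1/2}K$ and $G=\tilde K^\top\tilde K$, so that $v^\top Gv=\|Kv\|^2$. The matrix $G$ is positive semidefinite, and its entries are nonnegative and sum to one. Define
$$\mathcal B=\{B:\ 0\preceq B\preceq D^{-1}/m,\ \ B_{yy}\le1\ \forall y\},\qquad \Gamma(U)=\max_{B\in\mathcal B}\langle G,U\circ B\rangle.$$
An element of $\mathcal B$ is the covariance of a noise signal with little variance in any one direction. The quantity $\Gamma(vv^\top)$ measures how much of $v$ survives when it is multiplied by such noise and passed through $K$. For $0<s\le1$, let
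$$\mathcal U_s=\{U\succeq0:\ b\le\mathbf 1,\ \ \Gamma(U)\le s^2,\ \ \Gamma(bb^\top)\le s^2,\ \text{ where } b=(U_{yy})_y\}.$$
This set is convex, because $\Gamma(bb^\top)=\max_B b^\top(G\circ B)b$ and $G\circ B\succeq0$. It contains all the vectors we need to approximate.

**Lemma 2.** *If $v\in\{-1,0,1\}^n$ has $(d,\sigma)$-compressible support and $s^2\ge2\sigma^2+d/m$, then $vv^\top\in\mathcal U_s$.*

We relax subspaces in the standard way, setting
$$\mathcal Z=\{Z:0\preceq Z\preceq I,\ \operatorname{tr}Z\le m\},\qquad \ell(Z,U)=\langle I-Z,\ \tilde KU\tilde K^\top\rangle.$$
The next lemma is the source of the exponent $2/3$. Its proof uses the nonnegativity of transition probabilities.

**Lemma 3.** *For every $U\in\mathcal U_s$ there is a $Z\in\mathcal Z$ with $\ell(Z,U)\le4s^{4/3}$.*

By the minimax theorem, a single $Z$ works for all $U\in\mathcal U_s$. The algorithm finds such a $Z$ at each scale.

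> **Algorithm 1** (input: $P^\mu,\gamma,\nu,m$)
>
> If $n<2m$, return $\mathbb R^n$. Otherwise, for each $s=2^{-i}$ with $1\le i\le\frac12\log_2m$:
>
> 1. Find $Z_s\in\mathcal Z$ with $\max_{U\in\mathcal U_s}\ell(Z_s,U)\le4.25\,s^{4/3}$.
> 2. Let $F_s$ be the span of the top $2m$ eigenvectors of $Z_s$, each multiplied by $\operatorname{diag}(\nu)^{-1/2}$.
>
> Return $F=\sum_sF_s$.

### 3.3 Relationship to Auxiliary Tasks

Representations are usually learned by local optimization of a prediction objective. Theorem 2 gives a guarantee in this setting too. Take the functions $\psi_y$ as on-policy auxiliary tasks, and consider
$$\mathcal J(F)=\mathbb E_{y\sim\rho}\log\|\Pi_F\psi_y\|^2.$$
For orthonormal features $\phi$, this equals $\mathbb E\log\|\mathbb E[\phi(x)\mid y]\|_2^2$, where $y$ is the state reached from $x\sim\nu$ after a geometric number of steps. The objective is not concave, but all of its local maxima are competitive.

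**Theorem 3.** *Let $k\ge3$, and let $F$ be a local maximizer of $\mathcal J$ among $k$-dimensional subspaces, with $\mathcal J(F)>-\infty$. For every MDP as in Theorem 1 and every $d\ge1$,*
$$\mathcal E(F^+)\le22\,H^{3/2}\sqrt{\mathcal E_d^*}+3H\sqrt{d/k}.$$

Such an $F$ exists for each $3\le k\le n$, since $e^{\mathcal J}$ is continuous and is positive on any subspace containing the constants. Compared with Theorem 1, the dependence on $\mathcal E_d^*$ is weaker and the dependence on the number of features is stronger.

### 3.4 Relationship to Proto-Value Functions

Following Bellemare et al. (2019), we take proto-value functions to be the top left singular vectors of $K$, with $\mu$ and $\nu$ uniform. They use the same tasks as $\mathcal J$, but maximize $\sum_y\|\Pi_FK(\cdot,y)\|^2$. This objective can spend every feature on a small part of the state space.

**Proposition 1.** *For every integer $\kappa\ge5$ there are arbitrarily large MDPs with $\gamma=1/2$ and $\mathcal E_2^*\le\kappa^{-1/2}$ in which the span $F$ of the top $\lfloor n/(4\kappa)\rfloor$ proto-value functions has $\mathcal E(F^+)>1/12$.*

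On these MDPs, Theorem 3 gives error $O(\kappa^{-1/4})$ with $O(\sqrt\kappa)$ features, whatever the value of $n$.

## 4 Limits of Representation Learning

One might expect an algorithm that knows the rewards and actions to improve on Theorem 1. In the worst case, computing with this information is so hard that the same lower bound holds with or without it.

**Theorem 4.** *Fix integers $2\le d\le k$ and $\varepsilon\in(0,1)$, and let*
$$\eta=\max\{\varepsilon^{2/3},\ \sqrt{d/k}\}.$$
*Take $\gamma=1/2$, uniform $\nu$, and rewards that depend only on the state.*

*(a) Unless P = NP, no polynomial-time algorithm maps every MDP with $\mathcal E_d^*\le\varepsilon$ to a subspace $F$ with $\dim F\le k$ and $\mathcal E(F)\le2^{-10}\eta$.*

*(b) There are a transition function and a policy $\mu$ such that, for every $F$ with $\dim F\le k$, some reward gives $\mathcal E_d^*\le\varepsilon$ and $\mathcal E(F^+)>2^{-10}\eta$.*

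In part (a), $k$ may be any function of $d$ and $\varepsilon$. So at $\gamma=1/2$, if P ≠ NP, the best error attainable in polynomial time with a number of features independent of the size of the MDP is $\Theta(\varepsilon^{2/3})$. Part (b) holds unconditionally, and also shows that the rate $\sqrt{d/k}$ in Theorem 3 is optimal for reward-free features.

The construction uses $\operatorname{poly}(k/\varepsilon)$ actions. With only two actions, it still rules out error $\operatorname{poly}(H)\,\varepsilon^{2/3+c}$ with $\operatorname{poly}(H/\varepsilon)$ features for any $c>0$, unless P = NP (Appendix G.4).

## 5 Related Work

The closest structural result is due to Weisz et al. (2023). They consider finite-horizon MDPs with disjoint stages, in which given features approximate the action values of all policies. They show that expectations of functions dominated by the action gap are then approximately linear too, with the error multiplied by $\tilde O(d)$. Lemma 1 is a counterpart for discounted MDPs, where states recur and policies cannot be spliced across stages. Their work assumes the features are given, whereas ours constructs them.

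Existing guarantees for spectral features use other benchmarks. Le Lan et al. (2023) show that singular vectors of the successor representation are optimal for Monte Carlo evaluation of the same policy, on average over rewards. Ollivier (2025) finds optimal features for random rewards when policies are strongly regularized towards a reference policy. Chandrasekar and Machado (2026) and Giorgi et al. (2026) bound the error of Laplacian features through the spectrum of the transition graph. Touati and Ollivier (2021) seek one representation for all rewards, and Zheng et al. (2026) show that low-rank versions of it must fail on some rewards. Our bounds are compatible with such failures because they are relative to the optimum for each reward. Dabney et al. (2021) replace the set of all policies by those met during policy improvement.

The RLP is an outer radius problem. Varadarajan et al. (2007) approximate such problems by semidefinite programming when the points are listed explicitly, which is not possible here. The objective $\mathcal J$ is a weighted form of the Nash social welfare variant of principal component analysis (Tantipongpipat et al., 2019). Finding one small subspace for all well-behaved subsets of the data is an idea from list-decodable estimation (Charikar et al., 2017; Diakonikolas et al., 2021). One step of Lemma 3 is in the spirit of the local-to-global correlation argument of Barak et al. (2011). Our reduction decodes labels from linear Fourier coefficients, as in Briët et al. (2017), and ends with the pruning argument used for membership comparable sets (Ogihara, 1995).

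## 6 Conclusion

We showed that the representation learning problem can be approximated in polynomial time with exponent $2/3$, and that this exponent is optimal unless P = NP. On-policy predictions carry enough information to reach it. Off-policy learning, which Bellemare et al. (2019) identified as an obstacle to using adversarial value functions, is therefore not needed for this guarantee.

Several questions remain. We have not optimized the powers of $H$, and Theorem 1 is informative only when $\mathcal E_d^*$ is small compared with $H^{-5/2}$. The two terms of the lower bound are attained by different methods, and we do not know whether one efficient method attains both. Finally, our results concern approximation error with a known transition matrix. They do not bound the number of samples or gradient steps needed to optimize $\mathcal J$.

## A Proof of Lemma 1

For $W\in\mathbb R^n$, let
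$$I_x(W)=\big[\min_aQ_W(x,a),\ \max_aQ_W(x,a)\big].$$
If $W(x)\in I_x(W)$ for all $x$, then mixing two actions at each state gives a policy $\pi'$ with $T^{\pi'}W=W$. So $W$ is a value function.

Put $\zeta=t/(4H)$ and $z=\zeta Kv$. Then $\|z\|_\infty\le\zeta$, and $z(x)=\gamma(P^\mu z)(x)$ for $x\notin S$. Define
$$I'_x(W)=I_x(W+z)-z(x).$$
The endpoints of $I'_x(W)$ are within $2\zeta$ of the corresponding endpoints of $I_x(W)$. It suffices to find $W$ with $W(x)\in I_x(W)\cap I'_x(W)$ for all $x$, since then both $W$ and $W+z$ are value functions.

Let $\mathcal CW(x)$ be the point of $I'_x(W)$ nearest to $T^\pi W(x)$. This is the median of three functions of $W$, each $\gamma$-Lipschitz in the supremum norm. Hence $\mathcal C$ is a contraction. Let $W$ be its fixed point, so that $W(x)\in I'_x(W)$ for all $x$.

Since $T^\pi W(x)\in I_x(W)$, we have $\|W-T^\pi W\|_\infty\le2\zeta$. Therefore
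$$\|W-V^\pi\|_\infty\le2H\zeta=t/2.$$

We claim that $I_x(W)$ and $I'_x(W)$ intersect at every state.

- If $x\in S$, the length of $I_x(W)$ is at least $g^\pi(x)-2\gamma(t/2)\ge(1-\gamma)t=4\zeta$. Its midpoint therefore lies in $I'_x(W)$.
- If $x\notin S$, the point $T^\mu W(x)=T^\mu(W+z)(x)-z(x)$ lies in both intervals.

The projection $W(x)$ lies between $T^\pi W(x)$ and any point of $I'_x(W)$. Choose that point in the intersection. Then $W(x)$ lies between two points of $I_x(W)$, so $W(x)\in I_x(W)$. ∎

## B Proof of Theorem 2

Let $u=V^\pi-T^\mu V^\pi$. Then $(I-\gamma P^\mu)(V^\pi-V^\mu)=u$, which gives $V^\pi=V^\mu+HKu$. Both $V^\pi(x)$ and $T^\mu V^\pi(x)$ are averages of $Q^\pi(x,\cdot)$, so $|u|\le g^\pi\le1$.

Expand $|u(x)|$ in binary and give each digit the sign of $u(x)$. This yields $u=\sum_{j\ge1}2^{-j}v_j$ with $v_j\in\{-1,0,1\}^n$ supported in $S_j=\{x:g^\pi(x)\ge2^{-j}\}$.

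Let $F_*$ attain $\mathcal E_d^*$. Every difference of two value functions is within $2\mathcal E_d^*$ of $F_*$. By Lemma 1 with $t=2^{-j}$,
$$\operatorname{dist}(Kv,F_*)\le4H\,2^j\cdot2\mathcal E_d^*\qquad\text{whenever }|v|\le\mathbf 1_{S_j}.$$
So $S_j$, and each of its subsets, is $(d,2^{j+3}H\mathcal E_d^*)$-compressible. ∎

## C Proofs of Lemmas 2 and 3

Because $D$ is diagonal,
$$B\in\mathcal B\ \text{ and }\ \|c\|_\infty\le1\quad\Longrightarrow\quad cc^\top\circ B=\operatorname{diag}(c)B\operatorname{diag}(c)\in\mathcal B.\tag{2}$$
We also use the little Grothendieck inequality (see Nesterov, 1998), with its constant rounded up to 2. If $A,B\succeq0$ and all diagonal entries of $B$ are at most 1, then
$$\langle A,B\rangle\le2\max_{\|w\|_\infty\le1}w^\top Aw.\tag{3}$$

**Proof of Lemma 2.** Let $S$ be the support of $v$, and let $\Pi_*$ project onto a subspace witnessing its compressibility. Write $G=G_0+G_1$, where $G_0,G_1\succeq0$ are defined by
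$$w^\top G_0w=\|\Pi_*Kw\|^2,\qquad w^\top G_1w=\|(I-\Pi_*)Kw\|^2.$$
Take $|c|\le\mathbf 1_S$ and $B\in\mathcal B$, and put $B'=cc^\top\circ B$. By (2) and (1),
$$\langle G_0,B'\rangle\le\frac1m\operatorname{tr}(G_0D^{-1})=\frac1m\mathbb E_{y\sim\rho}\|\Pi_*\psi_y\|^2\le\frac dm.$$
The matrix $B'$ is supported on $S\times S$. Applying (3) to that block gives $\langle G_1,B'\rangle\le2\sigma^2$. Hence $\Gamma(cc^\top)\le s^2$. The choices $c=v$ and $c=\mathbf 1_S$ give the two required constraints, since the diagonal of $vv^\top$ is $\mathbf 1_S$. ∎

**Proof of Lemma 3.** Let $b$ be the diagonal of $U$ and let $a_y=\sqrt{b_y}$. Write $U=aa^\top\circ C$, where $C\succeq0$ and $C_{yy}\le1$. The row and column $y$ of $C$ are set to zero when $b_y=0$.

The matrix $D^{1/2}CD^{1/2}$ has trace at most 1, so at most $m$ of its eigenvalues exceed $1/m$. Splitting its spectrum at $1/m$ gives
$$C=C_0+B,\qquad C_0\succeq0,\quad\operatorname{rank}C_0\le m,\quad B\in\mathcal B.$$
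Put $U_0=aa^\top\circ C_0$ and $U_1=aa^\top\circ B$, so that $0\preceq U_1\preceq U$. Let $Z$ be the Euclidean projection onto the range of $\tilde KU_0\tilde K^\top$. Then $Z\in\mathcal Z$ and
$$\ell(Z,U)\le\langle G,U_1\rangle=a^\top(G\circ B)a.$$

Let $p=s^{2/3}$. Split $a=a'+a''$, where $a'$ is the restriction of $a$ to $\{y:b_y\le p\}$.

*States with $b_y>p$.* Put $c_y=\sqrt{p/b_y}$ on these states and $c_y=0$ elsewhere. Then $a''_y=c_yb_y/\sqrt p$ and $\|c\|_\infty\le1$. By (2),
$$a''^\top(G\circ B)a''=\frac1p\big\langle G,\ bb^\top\circ(cc^\top\circ B)\big\rangle\le\frac{\Gamma(bb^\top)}p\le s^{4/3}.$$

*States with $b_y\le p$.* The entries of $G$ are nonnegative and sum to one. By Cauchy–Schwarz,
$$
\begin{aligned}
\big(a'^\top(G\circ B)a'\big)^2&\le\Big(\sum_{y,y'}G_{yy'}a'_ya'_{y'}\Big)\Big(\sum_{y,y'}G_{yy'}a'_ya'_{y'}B_{yy'}^2\Big)\\
&\le p\sum_{y,y'}G_{yy'}a_ya_{y'}B_{yy'}^2\\
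&=p\,\langle G\circ B,U_1\rangle\ \le\ p\,\langle G\circ B,U\rangle\ \le\ p\,s^2.
\end{aligned}
$$
The last line uses $G\circ B\succeq0$, $U_1\preceq U$ and $\Gamma(U)\le s^2$. Thus $a'^\top(G\circ B)a'\le s^{4/3}$.

The triangle inequality for the seminorm defined by $G\circ B$ now gives $a^\top(G\circ B)a\le4s^{4/3}$. ∎

## D Proof of Theorem 1

The case $n<2m$ is immediate. Otherwise there are at most $\frac12\log_2m$ scales, each contributing $2m$ features, which gives the dimension bound.

**One scale.** The function $\ell$ is affine in each argument, and $\mathcal Z$ and $\mathcal U_s$ are compact and convex. Lemma 3 and the minimax theorem give
$$\min_{Z\in\mathcal Z}\max_{U\in\mathcal U_s}\ell(Z,U)\le4s^{4/3}.$$
So Step 1 is feasible.

All eigenvalues of $Z_s$ after the first $2m$ are less than $1/2$. The Euclidean projection $\Pi$ onto its top $2m$ eigenvectors therefore satisfies $I-\Pi\preceq2(I-Z_s)$. If $vv^\top\in\mathcal U_s$, then
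$$\operatorname{dist}(Kv,F_s)^2=\|(I-\Pi)\tilde Kv\|_2^2\le2\ell(Z_s,vv^\top)\le8.5\,s^{4/3}.\tag{4}$$
Below we use only the weaker bound $\operatorname{dist}(Kv,F_s)\le3s^{2/3}$.

**All scales.** Let $v\in\{-1,0,1\}^n$ have $(d,\sigma)$-compressible support, and put $s_*=(2\sigma^2+d/m)^{1/2}\ge m^{-1/2}$. If $s_*\le1/2$, the algorithm uses a scale $s\in[s_*,2s_*)$, and Lemma 2 and (4) apply. If $s_*>1/2$, we use $\|Kv\|\le1$. In both cases,
$$\operatorname{dist}(Kv,F)\le5s_*^{2/3}\le5\cdot2^{1/3}\sigma^{2/3}+5(d/m)^{1/3}.$$
By Theorem 2, every policy satisfies
$$\operatorname{dist}(V^\pi,F^+)\le20\cdot2^{1/3}H^{5/3}(\mathcal E_d^*)^{2/3}\sum_{j\ge1}2^{-j/3}+5H(d/m)^{1/3}.$$
The series is less than $3.85$, so the leading constant is less than 100.

**Running time.** We use the following result (Grötschel et al., 1988, Section 4.3). Suppose a convex body has known inner and outer balls and a weak membership oracle, and a convex function can be evaluated to any precision. Then the function can be minimized over the body to any precision in oracle-polynomial time.

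The sets $\mathcal B$, $\mathcal U_s$ and $\mathcal Z$ consist of symmetric matrices with entries in $[-1,1]$. Each contains $\{A:0\preceq A\preceq\theta I\}$, with $\theta=1/m$, $s^2$ and $1/n$ respectively. This gives the required balls. We apply the result three times.

1. Linear optimization over $\mathcal B$ evaluates $\Gamma$. This gives weak membership for $\mathcal U_s$. Indeed, $s^2I/2$ satisfies all its constraints with slack at least $s^2/2$, so a matrix that nearly satisfies them becomes feasible after a small step towards $s^2I/2$.
2. Linear optimization over $\mathcal U_s$ evaluates the convex function $Z\mapsto\max_U\ell(Z,U)$.
3. Minimizing this function over $\mathcal Z$ performs Step 1.

All these functions have polynomially bounded Lipschitz constants on the sets involved, so inverse-polynomial precision suffices. In Step 2 it is enough to diagonalize a matrix within inverse-polynomial distance of $Z_s$. Since $\|\tilde Kv\|_2\le1$, the slack between $8.5$ and $9$ in (4) absorbs this error and the rounding of the features to rational numbers. ∎

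## E Proof of Theorem 3

Throughout, $\mathbb E$ without a subscript is over $y\sim\rho$. Put $q_y=\|\Pi_F\psi_y\|^2>0$ and $h_y=\sqrt{q_y/k}$.

**A consequence of local optimality.** Let $e_1,\dots,e_k$ be an orthonormal basis of $F$, and let $f\perp F$ be a unit vector. Write $\alpha_{iy}=\langle e_i,\psi_y\rangle$ and $\beta_y=\langle f,\psi_y\rangle$. Replacing $e_i$ by $e_i\cos\theta+f\sin\theta$ changes $q_y$ to
$$q_y+2\alpha_{iy}\beta_y\,\theta+(\beta_y^2-\alpha_{iy}^2)\,\theta^2+O(\theta^3).$$
At a local maximum, the coefficient of $\theta^2$ in $\mathcal J$ is nonpositive:
$$\mathbb E\left[\frac{\beta_y^2-\alpha_{iy}^2}{q_y}-\frac{2\alpha_{iy}^2\beta_y^2}{q_y^2}\right]\le0.$$
Sum over $i$ and use $\sum_i\alpha_{iy}^2=q_y$ to get $(k-2)\,\mathbb E[\beta_y^2/q_y]\le1$. Together with (1), this gives
$$\mathbb E\big[\beta_y^2(1+h_y^{-2})\big]\le1+\frac k{k-2}\le4.$$

For $|v|\le\mathbf 1_S$ we have $\langle f,Kv\rangle=\mathbb E[v(y)\beta_y]$. Applying Cauchy–Schwarz and maximizing over $f$,
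$$\operatorname{dist}(Kv,F)^2\le4\,\mathbb E\big[\mathbf 1_S(y)\min(h_y,1)^2\big].\tag{5}$$

**A consequence of compressibility.** Let $S$ be $(d,\sigma)$-compressible, and let $\Pi_*$ project onto a witnessing subspace. Then $h_y\le h'_y+h''_y$, where
$$h'_y=\frac{\|\Pi_*\psi_y\|}{\sqrt k},\qquad h''_y=\frac{\|\Pi_F(I-\Pi_*)\psi_y\|}{\sqrt k}.$$
By (1), $\mathbb E[h_y'^2]\le d/k$.

For any $\xi\in F$, choose $w(y)=\mathbf 1_S(y)\operatorname{sign}\langle\xi,(I-\Pi_*)\psi_y\rangle$. Then
$$\mathbb E\big[\mathbf 1_S(y)\,|\langle\xi,(I-\Pi_*)\psi_y\rangle|\big]=\langle\xi,(I-\Pi_*)Kw\rangle\le\sigma\|\xi\|.$$
Average this over a standard Gaussian vector $\xi$ in $F$. The left side becomes $c_0\sqrt k\,\mathbb E[\mathbf 1_S(y)h''_y]$, where $c_0>0.797$ is the mean absolute value of a standard normal variable. The right side is at most $\sigma\sqrt k$. Hence $\mathbb E[\mathbf 1_S(y)h''_y]\le\sigma/c_0$.

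Since $\min(h_y,1)^2\le2h_y'^2+2h''_y$, inequality (5) yields
$$\operatorname{dist}(Kv,F)^2\le8d/k+10.1\,\sigma.$$

**Summing over scales.** For the vectors of Theorem 2 this gives
$$\operatorname{dist}(Kv_j,F)\le3\sqrt{d/k}+9\cdot2^{j/2}\sqrt{H\mathcal E_d^*}.$$
Multiply by $H2^{-j}$ and sum. The theorem follows because $9\sum_{j\ge1}2^{-j/2}<22$. ∎

## F Proof of Proposition 1

Fix $N\ge1$. For $i=1,2$, take a set $X_i$ of $\kappa N$ states and a set $Y_i$ of $N$ states. Each state of $X_i$ moves to a uniformly random state of $Y_i$. Each state of $Y_i$ chooses between an absorbing goal and an absorbing sink. Add $N$ separate components, each consisting of $\kappa$ states that move to one absorbing state. The reward is $1/2$ at the goal and zero elsewhere. Then
$$n=3\kappa N+3N+2\le4\kappa N.$$

Every value function is constant on $X_1$ and on $X_2$, and is nonzero on at most $2N+1$ other states. Hence $(\mathcal E_2^*)^2\le(2N+1)/n\le1/\kappa$.

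The swap of $(X_1,Y_1)$ with $(X_2,Y_2)$ commutes with $K$. So $K$ is block diagonal with respect to the symmetric and antisymmetric vectors. On antisymmetric vectors, $(P^\mu)^2=0$ and $P^\mu$ has Euclidean norm at most $\sqrt\kappa$. On that block, $K=\frac12I+\frac14P^\mu$ has norm at most
$$\tfrac12+\tfrac14\sqrt\kappa<\tfrac12\sqrt\kappa.$$
The added components give $N$ orthogonal columns of $K$, each of Euclidean norm at least $\frac12\sqrt\kappa$. The top $N$ left singular vectors are therefore symmetric, and so is $V^\mu$.

Consider the policy that sends $Y_1$ to the goal and $Y_2$ to the sink. Its value is $1/4$ on $X_1$ and $0$ on $X_2$. The antisymmetric part has magnitude $1/8$ on at least half of the states. Thus $\mathcal E(F^+)\ge1/(8\sqrt2)>1/12$. ∎

## G Proof of Theorem 4

We first construct many compressible sets that no $k$ features serve at once. We then hide which of them matters, either in the reward or in a satisfiability problem.

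### G.1 A Family of Compressible Sets

**Lemma 4.** *With $d,k,\varepsilon,\eta$ as in Theorem 4, there are finite sets $X,Y$, a rational stochastic matrix $R$ from $X$ to $Y$, and sets $S_1,\dots,S_M\subseteq Y$ with $2\le M\le2k$, such that the following hold in $L^2$ of the uniform distribution on $X$.*

*(i) For each $j$ there is a subspace $F_j\ni\mathbf 1$ of dimension at most $d$ such that $\operatorname{dist}(Rv,F_j)\le\varepsilon/2$ whenever $|v|\le\mathbf 1_{S_j}$.*

*(ii) For each subspace $\bar F$ of dimension at most $k$, there are $j$ and $v\in\{-1,0,1\}^Y$ supported in $S_j$ such that $\operatorname{dist}(Rv,\bar F)>\eta/4$.*

*Proof.* **Case $\eta=\varepsilon^{2/3}$.** Choose a rational $p\in[0.5\eta,0.6\eta]$. Let $M=2k$, $X=\{-1,1\}^M$ and $Y=\{-1,0,1\}^M$. The matrix $R$ independently keeps each coordinate with probability $p$ and otherwise replaces it by zero. Put
$$S_j=\{y:y_j\ne0\},\qquad F_j=\operatorname{span}(\mathbf 1,x_j).$$

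For (i), fix $x_j$. Then $Rv(x)=p\,\mathbb E[w(y_{-j})\mid x_{-j}]$, where $w$ is obtained from $v$ by setting $y_j=x_j$, so $|w|\le1$. For $T\subseteq[M]\setminus\{j\}$, write $x_T=\prod_{i\in T}x_i$ and $y_T=\prod_{i\in T}y_i$. Since $\mathbb E[x_T\mid y_{-j}]=y_T$, the Fourier coefficient of $\mathbb E[w\mid x_{-j}]$ at $T$ is $\mathbb E[w\,y_T]$. The functions $y_T$ are orthogonal, with $\mathbb E[y_T^2]=p^{|T|}$. Bessel's inequality gives
$$\sum_{T\ne\emptyset}\mathbb E[w\,y_T]^2\le p\,\mathbb E[w^2]\le p.$$
The variance of $Rv$ given $x_j$ is thus at most $p^3$. Hence $\operatorname{dist}(Rv,F_j)\le p^{3/2}\le\varepsilon/2$.

For (ii), the $2k$ functions $x_j$ are orthonormal, so one of them has squared distance at least $1/2$ from $\bar F$. For that $j$, take $v(y)=y_j$. Then $Rv=p\,x_j$ has distance at least $p/\sqrt2>\eta/4$ from $\bar F$.

**Case $\eta=\sqrt{d/k}$.** Let $M=\lceil2k/(d-1)\rceil\le5k/d$. Take $X=Y=[M]\times[d-1]$, $R=I$ and $S_j=\{j\}\times[d-1]$. Property (i) holds with error zero. For (ii),
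$$\sum_{x\in X}\operatorname{dist}(\mathbf 1_x,\bar F)^2=1-\frac{\dim\bar F}{|X|}\ge\frac12.$$
So the sum over some $S_j$ is at least $1/(2M)\ge\eta^2/10$. That sum is the mean of $\operatorname{dist}(v,\bar F)^2$ over independent random signs $v$ on $S_j$, and some choice of signs is at least the mean. ∎

Fix a rational $\delta\in[\varepsilon^2/32,\varepsilon^2/16]$. Both of our MDPs begin with the following layers.

- **Layer 0** contains $N$ copies of each $x\in X$. Each copy moves to $y\sim R(x,\cdot)$.
- **Layer 1** is $Y$. State $y$ chooses to move to $o_0$, or to any $o_j$ with $y\in S_j$.
- **Layer 2** consists of $o_0,o_1,\dots,o_M$.

Actions are duplicated where needed so that all states have the same number. We take $N$ large enough that all layers other than layer 0 together hold at most a $\delta$ fraction of the states.

For a subspace $F\subseteq\mathbb R^n$, let $\bar F\subseteq\mathbb R^X$ be obtained by restricting to layer 0 and averaging over copies. Then $\dim\bar F\le\dim F$. If a function $V$ agrees with $\bar V\in\mathbb R^X$ on layer 0, Jensen's inequality gives
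$$\operatorname{dist}(V,F)\ge\sqrt{1-\delta}\,\operatorname{dist}(\bar V,\bar F)\ge\tfrac12\operatorname{dist}(\bar V,\bar F).\tag{6}$$

### G.2 Part (b)

Make every $o_i$ absorbing, and let $\mu$ always choose $o_0$. Given $F$, take $j$ and $v$ from Lemma 4(ii). Put reward $1/2$ at $o_j$ and zero elsewhere.

On layer 0, the value functions are exactly the functions $\frac14Rw$ with $0\le w\le\mathbf 1_{S_j}$. Copying $F_j$ to layer 0 and extending by zero gives $\mathcal E_d^*\le\varepsilon/8+\sqrt\delta\le\varepsilon$.

The function $V^\mu$ vanishes on layer 0, so adding it does not change $\bar F$. Two value functions differ by $\frac14Rv$ on layer 0. By (6), $2\mathcal E(F^+)>\eta/32$, which proves (b).

### G.3 Part (a)

We use the hardness of label cover (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). For each $\delta>0$ there are alphabets $\Sigma,\Sigma'$ of size $\operatorname{poly}(1/\delta)$ and a polynomial-time map with the following properties. It sends a Boolean formula to a biregular bipartite graph with a function $c_{uw}:\Sigma\to\Sigma'$ on each edge $(u,w)$. A labeling satisfies the edge if $c_{uw}$ sends the label of $u$ to the label of $w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction.

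**The MDP.** Given formulas $\varphi_1,\dots,\varphi_M$, form their label cover instances. By taking disjoint copies of each, arrange that their right vertex sets have the same size, and identify these with one set $\mathcal W$. The size remains polynomial because $M$ is constant. Continue the MDP as follows.

- For $j\ge1$, state $o_j$ moves to a uniform left vertex of instance $j$. State $o_0$ moves to an extra state $u_0$. These states form **layer 3**.
- **Layer 4** is $\mathcal W\times\{-1,1\}^{\Sigma'}$. State $u_0$ moves to a uniform element of it. A left vertex $u$ chooses a label $a\in\Sigma$ and moves to $(w,z)$, where $w$ is a uniform neighbor of $u$ and $z$ is uniform subject to $z_{c_{uw}(a)}=1$.
- Each state $(w,z)$ chooses between an absorbing goal and an absorbing sink.

The reward is $1/2$ at the goal and zero elsewhere. For a given policy $\pi$, let $q(\cdot)$ be the probability of reaching the goal. On layer 0 we have $V^\pi=2^{-5}q$.

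Put $\hat q_w(i)=\mathbb E_z[q(w,z)z_i]$. Then $\sum_i\hat q_w(i)^2\le1$, and
$$\mathbb E_z[q(w,z)\mid z_i=1]=\mathbb E_z[q(w,z)]+\hat q_w(i).$$
By biregularity, the vertex $w$ reached from any $o_j$ is uniform. Hence
$$q(o_j)-q(o_0)=\mathbb E\big[\hat q_w(c_{uw}(a))\big],$$
where $(u,w)$ is a uniform edge of instance $j$ and $a\sim\pi(\cdot\mid u)$.

**Unsatisfiable formulas.** Label each $u$ according to $\pi(\cdot\mid u)$. Independently, give each $w$ the label $i$ with probability at least $\hat q_w(i)^2$. The expected fraction of satisfied edges of instance $j$ is at least
$$\mathbb E\big[\hat q_w(c_{uw}(a))^2\big]\ge\big(q(o_j)-q(o_0)\big)^2.$$
So if $\varphi_j$ is unsatisfiable, every policy has $|q(o_j)-q(o_0)|\le\sqrt\delta$.

**Satisfiable formulas.** If $\varphi_j$ is satisfiable, take a labeling $\lambda$ that satisfies all edges of instance $j$. Let each of its left vertices $u$ choose $\lambda(u)$, and let $(w,z)$ choose the goal exactly when $z_{\lambda(w)}=1$. This gives $q(o_j)=1$ and $q(o_0)=1/2$.

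**Exactly one satisfiable formula.** Suppose that $\varphi_j$ is the only satisfiable formula. For every policy, on layer 1,
$$q=q(o_0)\mathbf 1+v'+e,\qquad |v'|\le\mathbf 1_{S_j},\quad\|e\|_\infty\le\sqrt\delta.$$
Copy $F_j$ to layer 0 and extend by zero. Lemma 4(i) gives
$$\mathcal E_d^*\le\varepsilon/2+2\sqrt\delta\le\varepsilon.\tag{7}$$

Now let $v\in\{-1,0,1\}^Y$ be supported in $S_j$. Define policies $\pi_+$ and $\pi_-$ that use the satisfying labeling in layers 3 and 4. In layer 1, $\pi_\pm$ chooses $o_j$ where $v(y)=\pm1$ and $o_0$ elsewhere. Their values differ by $2^{-6}Rv$ on layer 0. By (6), every subspace $F$ satisfies
$$\mathcal E(F)\ge2^{-8}\operatorname{dist}(Rv,\bar F).\tag{8}$$

**Discarding a formula.** Suppose the algorithm in part (a) exists. Given any $M$ formulas, run it on the MDP above, within its polynomial time bound. If it does not return a subspace of dimension at most $k$, then by (7) no formula is the only satisfiable one, and we discard any of them.

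Otherwise, let $F$ be its output. Find the pair $(j,v)$ that maximizes $\operatorname{dist}(Rv,\bar F)$ among those allowed in Lemma 4(ii). There are constantly many pairs, so this takes polynomial time. Discard $\varphi_j$. If $\varphi_j$ were the only satisfiable formula, (7) would hold, while (8) and Lemma 4(ii) would give $\mathcal E(F)>2^{-10}\eta$. This contradicts the algorithm's guarantee.

We can therefore discard one of any $M$ formulas without changing whether at least one of them is satisfiable.

**Deciding satisfiability.** Start with a list containing a single formula. For each variable in turn, replace every formula in the list by its two restrictions, then discard formulas until fewer than $M$ remain. At the end every formula is constant, and the original is satisfiable exactly when one of them is true. This takes polynomial time, so P = NP. ∎

### G.4 Two Actions

In the MDP of Appendix G.3, replace each choice in layers 1 and 3 by a binary tree of common depth $T=O(\log(k/\varepsilon))$, with $T\ge2$. Set $\gamma=1-1/T$, so that $H=T$, and enlarge $N$ to account for the new states. The trees realize the same distributions over the original choices. On layer 0 the factor $2^{-5}$ becomes $\gamma^{2T+3}$, which lies between an absolute positive constant and 1. So (7) still holds, and (8) holds with a different absolute constant.

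Suppose an algorithm attained error $\operatorname{poly}(H)\,\varepsilon^{2/3+c}$ with $\operatorname{poly}(H/\varepsilon)$ features whenever $\mathcal E_2^*\le\varepsilon$. Take $k=\lceil\varepsilon^{-C}\rceil$ for a large enough constant $C$, so that $H=O(\log(1/\varepsilon))$. For a small enough fixed $\varepsilon$, the algorithm uses at most $k$ features and has error below the $\Omega(\varepsilon^{2/3})$ threshold. The argument above then gives P = NP.
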